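\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\DeclareMathOperator{\prop}{prop}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Sum}{Sum}
\DeclareMathOperator{\ReLU}{ReLU}

\title{A Universal Simulator of Attention in Five Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dutta, Chakrabarty, Ansari and Das showed that an average-hard attention transformer, in the RASP model, can compute any softmax attention whose weights are written in its input. Their proof builds separate transformers for transposition, softmax and matrix multiplication, and connects six such modules. We ask: \emph{how much of this construction does the theorem need?} We show that one identity suffices. A single head can multiply a vector by a matrix stored in the input, and a row of the attention output is a chain of five such products. The resulting simulator has five attention layers with one head each. It reads the same input, uses the same scalar operations, and is exact in the same model. It also needs no relation between the sequence length and the hidden dimensions.
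\end{abstract}

\section{Introduction}
\label{sec:intro}

A universal machine receives the description of another machine together with an input, and reproduces that machine's output. For a single softmax attention $T$, the description consists of two matrices $A\in\R^{d\times d}$ and $V\in\R^{d\times d_v}$. Its output on $X\in\R^{n\times d}$ is
\begin{equation}
\label{eq:att}
T(X)=\sigma\big(XAX^\top\big)XV,
\end{equation}
where $\sigma$ is the row-wise softmax. \citet{dutta} proved that a transformer network $\U$, using only average-hard attention and elementwise operations, computes $T(X)$ from the list of entries of $X$, $A$ and $V$.

Their network evaluates \eqref{eq:att} one matrix operation at a time, and writes every intermediate matrix along the sequence, one entry per position. Most of the work comes from this choice. Transposition becomes a permutation of positions, a product with $r\times c$ entries takes $r+c+rc$ attention patterns, and each result has to fit into the space occupied by its operands. This suggests a question: \emph{can attention be simulated while every matrix stays where the input put it?}

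It can. Let $e_i$ be the $i$th unit row vector. Up to normalization, row $i$ of $T(X)$ is the end of the chain
\begin{equation}
\label{eq:chain}
e_i\xrightarrow{\ \cdot X\ }\bullet\xrightarrow{\ \cdot A\ }\bullet\xrightarrow{\ \cdot X^\top,\ \exp\ }\bullet\xrightarrow{\ \cdot X\ }\bullet\xrightarrow{\ \cdot V\ }\bullet\,.
\end{equation}
Every factor here is already in the input. To multiply a vector $u$ by such a factor $M$, the position of $M[a,b]$ multiplies $u[a]$ by its own token, and a head adds these products down column $b$. The same head delivers the sum to the positions of the next factor that need it.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove the simulation theorem for all $n$, $d$ and $d_v$ (Theorem~\ref{thm:main}) by applying one identity (Lemma~\ref{lem:sum}) five times. The proof uses no outside result.
\item The number of attention patterns drops from $\Theta(n(n+d+d_v))$ to five (Table~\ref{tab:compare}).
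\item The same identity handles the feed-forward sublayer (Corollary~\ref{cor:ffn}) and multiple heads (Theorem~\ref{thm:multi}).
\end{itemize}

\section{Related Works}
\label{sec:related}

We use \emph{simulate} in the sense of \citet{dutta}. The weights of the target arrive as unprocessed input tokens, and the simulator is a program in the language RASP of \citet{weiss}, whose elementwise operations are taken to be exact. The theorem and the input format are due to Dutta et al. We also keep two of their devices: rescaling an average to obtain a sum, and computing softmax by an elementwise exponential followed by a sum and a division.

\begin{table}[ht]
\centering
\caption{The two proofs compared. Layers that do only elementwise work are not counted. The figures for Dutta et al.\ add up their six modules and leave out any routing between them.}
\label{tab:compare}
\smallskip
\begin{tabular}{lcc}
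\toprule
 & \citet{dutta} & This paper\\
\midrule
Building blocks & transposition, softmax, product & column sum\\
Attention layers on the longest path & $7$ & $5$\\
Heads (attention patterns) & $\Theta(n(n+d+d_v))$ & $5$\\
Scalar aggregations & $\Theta(n(n+d+d_v))$ & $6n$\\
Condition used in the proof & $n\le\min(d,d_v)$ & none\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Simulation of transformers via transformers.}
\citet{giannou} program matrix operations into a looped transformer with a scratchpad, and \citet{panigrahi} store the weights of a simulated model in prefix embeddings. \citet{hu} approximate an attention head by a fixed softmax module acting on a specially designed prompt. \citet{liu} obtain exact simulation by a fixed softmax transformer preceded by a target-dependent embedding $X\mapsto XE$. There the embedding multiplies $X$ by the weights, and softmax attention is a primitive. In the theorem considered here, the simulator has to carry out both tasks with hard attention.

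\medskip
\noindent\textbf{Tokens as edges.}
An entry $M[a,b]$ can be viewed as a weighted edge from $a$ to $b$. Treating edges as tokens, and detecting incidence by comparing the names of endpoints, is the idea of \citet{kim}. Leaving weights in place while data move past them is familiar from systolic arrays \citep{kung}.

The technique closest to ours is that of \citet{ehrmuth}, who evaluate arithmetic circuits by letting each edge attend to the edges entering its source. Our heads use this same pattern. Their input lists the circuit with a token for every wire, and their gates do not include the exponential. What we add is the observation that, for the chain \eqref{eq:chain}, the entries of $X$, $A$ and $V$ already supply all the edges, and all $n$ rows can share them. No circuit has to be encoded.

\section{Preliminaries}
\label{sec:prelim}

Indices start at $0$, and vectors are row vectors. We write $\prop(M)$ for the entries of a matrix $M$ in row-major order, and $\odot$ for concatenation.

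\subsection{Transformer Encoder}

The attention \eqref{eq:att} is said to have \emph{order} $(n,d,d_v)$. The input of the simulator is the sequence of real tokens
\[
t=\langle T,X\rangle=\prop(X)\odot\prop(A)\odot\prop(V),\qquad\text{of length } N=nd+d^2+dd_v .
\]
Call a matrix \emph{stored} if it, or its transpose, is one of the blocks of the input. Each entry of a stored matrix has a position in $t$; for instance, $X^\top[a,b]$ has the position of $X[b,a]$.

\subsection{GAHAT}

We describe generalized average-hard attention transformers (GAHATs; \citealp{hao}) by RASP programs, and need only the following fragment. A \emph{register} holds one real number at each position; the input $t$ is a register. A \emph{label} is an integer register computed from the position index by arithmetic and comparisons. New registers are made in two ways.
\begin{itemize}
\item \emph{Elementwise operations} apply $+$, $\times$, $/$ or $\exp$ to registers and constants, separately at each position.
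\item \emph{Aggregation} takes a key label $k$, a query label $q$ and a register $z$, and returns
\[
\avg(k,q,z)[p]=\text{the mean of $z[p']$ over all $p'$ with $k[p']=q[p]$}.
\]
In RASP this is \verb|aggregate(select(k,q,==),z)|. Our means will never be over an empty set.
\end{itemize}
As in \citet{weiss}, aggregations in the same layer with the same pair $(k,q)$ form one head: they are the coordinates of its value vector. Elementwise operations may precede and follow each attention layer.

\section{On Simulating Attention}
\label{sec:sim}

For a stored matrix $M\in\R^{r\times c}$, define two labels by
\[
(\row_M[p],\col_M[p])=
\begin{cases}
(a,b)&\text{if $p$ is the position of $M[a,b]$},\\
(0,-1)&\text{if $p$ lies outside $M$}.
\end{cases}
\]
They are found by one division with remainder (Appendix~\ref{app:code}). For a label $q$ with values in $\{0,\dots,c-1\}$, put
\[
\Sum_M(z;q)=r\cdot\avg(\col_M,q,z).
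\]
Finally, if the values of a label $q$ are indices of a vector $u$, write $u[q]$ for the register $p\mapsto u[q[p]]$.

\begin{lemma}
\label{lem:sum}
With $M$ and $q$ as above, let $u\in\R^r$ and $z=u[\row_M]$. Then
\[
\Sum_M(t\cdot z;\,q)=(uM)[q],
\]
and $\Sum_M(z;q)$ equals $\sum_a u[a]$ at every position.
\end{lemma}

\begin{proof}
A position with query $b$ selects exactly the $r$ positions of $M[0,b],\dots,M[r-1,b]$. At the position of $M[a,b]$ we have $t=M[a,b]$ and $z=u[a]$. The two sums are therefore $\sum_a u[a]M[a,b]=(uM)[b]$ and $\sum_a u[a]$.
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$t=\langle T,X\rangle$. The label $z_0$ is the indicator of $\row_X=i$, and $q[p]=p\bmod d_v$.}
$z_1=\Sum_X(t\cdot z_0;\ \row_A)$\;
$z_2=\Sum_A(t\cdot z_1;\ \row_{X^\top})$\;
$z_3=\exp\big(\Sum_{X^\top}(t\cdot z_2;\ \row_X)\big)$\;
$z_4=\Sum_X(t\cdot z_3;\ \row_V)\,/\,\Sum_X(z_3;\ \row_V)$\;
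$z_5=\Sum_V(t\cdot z_4;\ q)$\;
\caption{Computing row $i$ of $T(X)$.}
\label{alg:row}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For all $n,d,d_v\ge1$ there is a transformer network $\U$, with five average-hard attention layers of one head each, that simulates every attention $T$ of order $(n,d,d_v)$ on every $X\in\R^{n\times d}$. Precisely, on input $\langle T,X\rangle$ its first $d_v$ positions output the columns of $T(X)$. If $nd_v\le N$, it also outputs the scalar sequence $\prop(T(X))$ followed by zeros.
\end{theorem}

\begin{proof}
Fix $i$ and run Algorithm~\ref{alg:row}. Let $w=\exp(e_iXAX^\top)$, taken entrywise, so that $s=w/\sum_j w[j]$ is row $i$ of $\sigma(XAX^\top)$. We have $z_0=e_i[\row_X]$, and Lemma~\ref{lem:sum} applied to each line in turn gives
\begin{align*}
z_1&=(e_iX)[\row_A],\\
z_2&=(e_iXA)[\row_{X^\top}],\\
z_3&=w[\row_X],\\
z_4&=(wX)[\row_V]\big/\textstyle\sum_j w[j]=(sX)[\row_V],\\
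z_5&=(sXV)[q].
\end{align*}
The denominator is positive, and the last line says that $z_5[p]=T(X)[i,\,p\bmod d_v]$.

Let $\U$ run the copies $i=0,\dots,n-1$ side by side. Each line uses one pair of key and query labels, which does not depend on $i$, so each line is one head. Position $p$ then holds column $p\bmod d_v$ of $T(X)$. For the scalar output, multiply the $i$th copy of $z_5$ by the indicator of $\lfloor p/d_v\rfloor=i$ and add the copies.
\end{proof}

The inequality $nd_v\le N$ says only that the output is no longer than the input. It holds whenever $n\le d$ or $d_v\le d$, and so throughout the range treated by \citet{dutta}. If it fails and a scalar output is wanted, append zeros to the input up to length $nd_v$. The new positions lie outside every stored matrix, and the proof is unchanged.

\begin{corollary}
\label{cor:ffn}
Allow $\ReLU$ as an elementwise operation, and append $\prop(W_1)\odot\prop(W_2)$ to the input, where $W_1\in\R^{d\times d_1}$ and $W_2\in\R^{d_1\times d_2}$. Let $d_v=d$, as the residual connection requires. Then seven attention layers with at most two heads each compute the encoder output $\ReLU\big((X+T(X))W_1\big)W_2$.
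\end{corollary}

\begin{proof}
Take $q=\row_{W_1}$ in line~5, and compute $x=\Sum_X(t\cdot z_0;\row_{W_1})$ with a second head in the first layer. Then $x+z_5=\big(e_i(X+T(X))\big)[\row_{W_1}]$. With $q'[p]=p\bmod d_2$, continue by
\[
z_6=\ReLU\big(\Sum_{W_1}(t\cdot(x+z_5);\ \row_{W_2})\big),\qquad z_7=\Sum_{W_2}(t\cdot z_6;\ q').
\]
By Lemma~\ref{lem:sum}, $z_7[p]$ is entry $(i,q'[p])$ of the encoder output. Run the $n$ copies together as before.
\end{proof}

\begin{remark}[Dot-product scores]
The equality tests can be replaced by ordinary dot products, using a known device (see, e.g., \citealp{ehrmuth}). The score $(2q,-1)\cdot(k,k^2)=q^2-(q-k)^2$ is largest exactly at the keys $k=q$, and such keys always exist in our construction.
\end{remark}

\begin{remark}[ReLU feed-forward networks]
Exactness refers to RASP's elementwise operations, here as in \citet{dutta}. If they must be ReLU networks, the simulation holds to any accuracy on any compact set $K$ of inputs. To see this, supply the labels and squared keys as positional embeddings and pass them on unchanged, so that every head is a fixed linear map. Since the only denominator is positive, each elementwise stage is continuous on a compact neighborhood of the arguments it receives from $K$. A continuous function on a compact subset of $\R^m$ is a uniform limit of ReLU networks with one hidden layer \citep{leshno}. Replace each stage by such approximants. By uniform continuity and induction over the stages, the outputs converge to $T(X)$ uniformly on $K$.
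\end{remark}

\section{Discussion on Generalization}
\label{sec:discussion}

We first record the cost. Each copy of Algorithm~\ref{alg:row} makes six scalar aggregations and a constant number of elementwise operations. Hence $\U$ has embedding dimension $O(n)$, whatever $d$ and $d_v$ are. If every scalar aggregation were charged as a separate head, no layer would have more than $2n$ heads.

This count also shows where the work is done. With unrestricted elementwise maps, one could collect the entire input at one position and declare \eqref{eq:att} to be an elementwise map. In $\U$, attention performs every summation in \eqref{eq:att}, and the elementwise steps are the scalar operations displayed in Algorithm~\ref{alg:row}, followed by the choice of an output coordinate.

\begin{remark}[One network for many orders]
The order enters $\U$ only through the labels, the multipliers $r\in\{n,d\}$ and the number of copies. If the labels and multipliers are supplied as positional embeddings, one network with $n_0$ copies serves all $n\le n_0$ and all $d,d_v$. A surplus copy $i\ge n$ has $z_0=0$ and $z_3=1$, so it is well defined and its output can be ignored.
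\end{remark}

We turn to an attention with $H$ heads. Head $h\in\{0,\dots,H-1\}$ has weights $A^{(h)},V^{(h)}$, input $X^{(h)}$, and output $Y^{(h)}$ given by \eqref{eq:att}. Following \citet{dutta}, the simulator reads all the $X^{(h)}$, then all the $A^{(h)}$, then all the $V^{(h)}$.

\begin{theorem}
\label{thm:multi}
For all $H,n,d,d_v\ge1$, five average-hard attention layers of one head each simulate every $H$-head attention of order $(n,d,d_v)$. Each position can output any column, or any entry, of any $Y^{(h)}$, as prescribed by labels.
\end{theorem}

\begin{proof}
Let the label $\eta$ give the head to which a position's matrix belongs, and define the row and column labels within each head as before. In Algorithm~\ref{alg:row}, replace every key $k$ by $Hk+\eta$, and every query $q$ in lines 1--4 by $Hq+\eta$. Since $0\le\eta<H$, a key now matches a query exactly when the old labels match and the two positions belong to the same head. Thus lines 1--4 run within each head as in Theorem~\ref{thm:main}. In line~5, the query $Hb+h$ selects column $b$ of $V^{(h)}$, so copy $i$ receives $Y^{(h)}[i,b]$. The $n$ copies give the whole column, and indicators pick out a single entry as before.
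\end{proof}

A feed-forward sublayer can be attached as in Corollary~\ref{cor:ffn}, by letting the position of $W_1[a,b]$ request column $a$ of the concatenated head outputs. An output projection costs one more application of Lemma~\ref{lem:sum}.

\section{Conclusion}
\label{sec:conclusion}

Read from left to right, a row of softmax attention only ever multiplies a vector by a matrix that is already in the input. One average-hard head performs such a product and passes the result to the next factor. Five of these heads prove the simulation theorem of Dutta et al.\ for every order. The embedding dimension is the only size parameter of the network that still grows, and we have not determined whether its linear dependence on $n$ is necessary.

\appendix
\section{Appendix}

\subsection{RASP Code for the Network \texorpdfstring{$\U$}{U}}
\label{app:code}

The listing spells out the labels and Algorithm~\ref{alg:row} in RASP notation, with \texttt{n}, \texttt{d} and \texttt{dv} as constants and \texttt{exp} as the elementwise exponential. It is a transcription that has not been run in an interpreter, and the proofs do not depend on it. The two factors of $n$ in line~4 of the algorithm cancel.

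\begin{verbatim}
inX = indices < n*d;
inV = indices >= n*d + d*d;
inA = (not inX) and (not inV);
off = indices - (0 if inX else (n*d if inA else n*d + d*d));
wid = dv if inV else d;
col = off % wid;
row = (off - col)/wid;

s1 = select(col if inX else -1, row if inA else 0, ==);
s2 = select(col if inA else -1, col if inX else 0, ==);
s3 = select(row if inX else -1, row if inX else 0, ==);
s4 = select(col if inX else -1, row if inV else 0, ==);
s5 = select(col if inV else -1, indices % dv, ==);

def Row(i){
  z0 = indicator((row if inX else 0) == i);
  z1 = n*aggregate(s1, tokens*z0);
  z2 = d*aggregate(s2, tokens*z1);
  z3 = exp(d*aggregate(s3, tokens*z2));
  z4 = aggregate(s4, tokens*z3)/aggregate(s4, z3);
  return d*aggregate(s5, tokens*z4);
}
\end{verbatim}

\noindent The network $\U$ consists of \texttt{Row(0)}, \dots, \texttt{Row(n-1)}, which share the five selectors.

\end{document}
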